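\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}

\begin{document}

\title[Convergence of the sequential Rademacher complexity]
{First order convergence of the\\ sequential Rademacher complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized sequential Rademacher complexity of a finite function class has a limit, which is described by a possibly degenerate $G$-heat equation. We prove that for every such class the relative error of this approximation is $O(n^{-1}\ln^2 n)$. The power of $n$ is optimal, and the known general estimates give only $n^{-1/4}$. It follows that, for any number of experts, the minimax regret equals $c\sqrt n$ up to an additive error that tends to zero. Our constant is polynomial in the size of the class. We show that, in contrast to the i.i.d.\ case, a polynomial dependence cannot be avoided.
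\end{abstract}

\maketitle

\section{Preliminaries} \label{sec:1}

Sequential Rademacher complexity is due to Rakhlin, Sridharan and Tewari \cite{RST}. Let $\mathcal F=\{f_1,\dots,f_m\}$ be a class of bounded functions on a set $\mathcal Z$. Write $F=(f_1,\dots,f_m)$, let $\Gamma\subset\mathbb R^m$ be the closure of $F(\mathcal Z)$, and put $g(x)=\max\{x_1,\dots,x_m\}$. The normalized \emph{sequential Rademacher complexity} is
\begin{equation} \label{1.1}
\mathfrak R_n(\mathcal F)=\sup_{\gamma_1^n}\E g\left(\frac1{\sqrt n}\sum_{t=1}^n\varepsilon_t\gamma_t\right).
\end{equation}
Here $\varepsilon_t$ are independent symmetric signs, and each $\gamma_t$ is a $\Gamma$-valued function of $\varepsilon_1,\dots,\varepsilon_{t-1}$.

This quantity controls the regret in online learning. In round $t$ a learner selects $q_t$ from the simplex $\mathcal Q$ of probability vectors in $\mathbb R^m$, and an adversary replies with $z_t\in\mathcal Z$. The normalized minimax regret
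\[
\mathcal V_n(\mathcal F)=\frac1{\sqrt n}\inf_{q_1}\sup_{z_1}\dots\inf_{q_n}\sup_{z_n}\left(\sum_{t=1}^n\langle q_t,F(z_t)\rangle-\min_i\sum_{t=1}^nf_i(z_t)\right)
\]
is at most $2\mathfrak R_n(\mathcal F)$: see \cite{RST}. The case $\Gamma=[0,1]^m$ is the problem of prediction with expert advice.

Rokhlin \cite{Rok} proved that the limit $\mathfrak R^a(\mathcal F)=\lim_n\mathfrak R_n(\mathcal F)$ exists. He expressed it through the viscosity solution of the $G$-heat equation
\begin{equation} \label{1.2}
v_t=\frac12\sup_{\gamma\in\Gamma}\langle v_{xx}\gamma,\gamma\rangle,\qquad v(0,x)=g(x),
\end{equation}
namely, $\mathfrak R^a(\mathcal F)=v(1,0)$. Drenska and Kohn \cite{DK} obtained a limit theorem of the same kind for the regret in the expert problem. Our aim is to find out how accurately the limit describes a problem with a finite horizon. The answer is
\begin{equation} \label{1.3}
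|\mathfrak R_n(\mathcal F)-\mathfrak R^a(\mathcal F)|\le C\,\frac{(d^3+\ln n)\ln n}{n}\,\mathfrak R^a(\mathcal F),\qquad n\ge2,
\end{equation}
where $d\le m$ is the dimension of the linear span of $\Gamma$. Throughout, $C$ denotes absolute constants, which may change from line to line.

The convergence of \eqref{1.1} is a form of Peng's central limit theorem \cite{Peng}. For Lipschitz test functions and without nondegeneracy assumptions, the known rate in that theorem is $n^{-1/6}$, or $n^{-1/4}$ if the third moments vanish: see \cite{Kry20,HL}, and \cite{Song} for the nondegenerate case. These bounds come from Krylov's mollification method for Bellman equations \cite{Kry97}. For elliptic equations with constant coefficients that method was refined in \cite{DoK}.

In the expert problem the limiting equation has been solved explicitly for at most five experts (see \cite{KKW,BEZ,CD}), and an explicit solution can be used to estimate the error. For three experts, the error in the unnormalized regret $\sqrt n\,\mathcal V_n$ was bounded by $O(\ln^2n)$ in \cite{ABG} and by $O(\ln n)$ in \cite{KKW}. We obtain $O(n^{-1/2}\ln^2n)$ for any number of experts.

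A Taylor expansion would give an error of order $1/n$ if $v$ had four bounded derivatives. No such regularity is available for \eqref{1.2}, and we argue differently. The leading error of a Rademacher step is a fourth derivative in the direction $\gamma$. Up to a term involving the defect in the Bellman equation, it equals a second derivative in \emph{time}, which does not depend on $\gamma$. It can therefore be cancelled for all controls at once by making the number of steps random. The defect has a sign, and a suitable mollifier preserves this sign. Finally, the randomness of the horizon is removed by a convexity argument over dyadic scales.

The inequality \eqref{1.3} is proved in Section \ref{sec:2}, together with a version for arbitrary convex test functions. Section \ref{sec:3} treats the regret. In Section \ref{sec:4} we show that the power of $n$ in \eqref{1.3} is optimal and that $d^3$ cannot be replaced by $m^{o(1)}$.

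\section{The main result} \label{sec:2}

We assume that $d\ge1$. Let $W$ be a one-dimensional Brownian motion, and let $\mathscr C$ be the set of convex Lipschitz functions on $\mathbb R^m$. For $\varphi\in\mathscr C$ put
\begin{align*}
T\varphi(x)&=\max_{\gamma\in\Gamma}\frac{\varphi(x+\gamma)+\varphi(x-\gamma)}2,\\
S_t\varphi(x)&=\sup_{(\gamma_s)}\E\varphi\left(x+\int_0^t\gamma_s\,dW_s\right),
\end{align*}
where $(\gamma_s)$ runs over the progressively measurable $\Gamma$-valued processes. We use the following standard properties.
\begin{itemize}
\item[(a)] The operators $T$, $S_t$ are monotone, preserve $\mathscr C$ and do not increase Lipschitz constants. By Jensen's inequality $T\varphi\ge\varphi$ and $S_t\varphi\ge\varphi$.
\item[(b)] $S_{s+t}=S_sS_t$. This is the dynamic programming principle \cite[Chapter 3]{Kry80}.
\item[(c)] The function $(r,x)\mapsto S_{r^2}\varphi(x)$ is convex and Lipschitz on $\mathbb R\times\mathbb R^m$. Indeed, by Brownian scaling and symmetry it equals
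\[
\sup_{(\gamma_s)}\E\varphi\left(x+r\int_0^1\gamma_s\,dW_s\right).
\]
\end{itemize}
In particular, $T^k\varphi$ and $S_t\varphi$ are nondecreasing in $k$ and $t$. Backward induction and the stochastic control formula for $\mathfrak R^a$ from \cite[Section 2]{Rok} give
\begin{equation} \label{2.1}
T^ng(0)=\sqrt n\,\mathfrak R_n(\mathcal F),\qquad S_tg(0)=\sqrt t\,\mathfrak R^a(\mathcal F).
\end{equation}
For $k\ge0$ put
\[
l_k=8+9\ln(k+1),\qquad t_k=k+l_k.
\]

\begin{thm} \label{th:1}
For every finite class $\mathcal F$ of bounded functions and every $n\ge2$,
\[
\left(1-C\frac{(d^3+\ln n)\ln n}{n}\right)\mathfrak R^a(\mathcal F)\le\mathfrak R_n(\mathcal F)\le\sqrt{1+\frac{l_n}n}\;\mathfrak R^a(\mathcal F).
\]
\end{thm}

The lower bound is a special case of a result on convex test functions. For $\psi\in\mathscr C$ and $r\ge0$ let
\[
\mathscr L(r)=S_{r^2}\psi(0),\qquad\mathscr L_n(r)=\sup_{\gamma_1^n}\E\psi\left(\frac r{\sqrt n}\sum_{t=1}^n\varepsilon_t\gamma_t\right).
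\]

\begin{thm} \label{th:2}
Let $\psi\in\mathscr C$, and let $c_0,c_1,c_2\ge0$ be such that
\begin{equation} \label{2.2}
\mathscr L(r)\le\mathscr L(1)+c_0+c_1(r-1)+c_2(r-1)^2,\qquad r\ge0.
\end{equation}
Then for $n\ge2$
\[
|\mathscr L_n(1)-\mathscr L(1)|\le3c_0+C(c_1+c_2)\frac{(d^3+\ln n)\ln n}{n}.
\]
\end{thm}

The proofs rest on two comparisons between $T$ and $S$, given in Lemmas \ref{lem:1} and \ref{lem:4}. The first one uses the Skorokhod embedding, which is a familiar tool in the error analysis of binomial schemes (see, e.g., \cite{Wal03}). We use a one-sided form of it, with a motion along rays as in \cite{Wal78}, because this also yields a strategy for the learner.

\begin{lem} \label{lem:1}
Let $\varphi\in\mathscr C$, $k\ge1$ and $x\in\mathbb R^m$. There is $q\in\mathbb R^m$ such that
\begin{equation} \label{2.3}
S_{t_{k-1}}\varphi(x+\gamma)-\langle q,\gamma\rangle\le S_{t_k}\varphi(x),\qquad\gamma\in\Gamma\cup(-\Gamma).
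\end{equation}
If $\varphi=g$, one can take $q\in\mathcal Q$. Furthermore,
\begin{equation} \label{2.4}
T^k\varphi\le S_{k+l_k}\varphi,\qquad k\ge0.
\end{equation}
\end{lem}

\begin{proof}
Put $t=t_k\ge8$ and $a=1+2/t\le5/4$. The exit time $\tau$ of $W$ from $(-a,a)$ satisfies $\E\tau=a^2$ and $\E\tau^2=5a^4/3$. Since $a^3<2$,
\[
\E|W_{\tau\wedge t}|\ge a\Prob(\tau\le t)\ge a-a^3/t\ge1.
\]
By continuity there is a number $s_0\le t$ such that $\sigma=\tau\wedge s_0$ satisfies $\E|W_\sigma|=1$. We have $0\le\sqrt t-\sqrt{t-\sigma}\le\sigma/\sqrt t$, so the variance of $\sqrt{t-\sigma}$ is at most $\E\sigma^2/t$. Hence
\begin{equation} \label{2.5}
\left(\E\sqrt{t-\sigma}\right)^2\ge t-a^2-\frac{5a^4}{3t}\ge t-1-\frac9t\ge t_{k-1}.
\end{equation}
The last inequality holds because $\ln(1+1/k)\ge1/(k+1)\ge1/t_k$.

Let $v^\eta(s,y)$ be the average of $S_{s+s'}\varphi(y+y')$ with respect to a smooth probability density supported in $\{\eta<s'<2\eta,\ |y'|<\eta\}$. Fix $\gamma\in\Gamma\cup(-\Gamma)$, and let $\partial_\gamma$ be the derivative along $\gamma$. By (b), applied with a constant control,
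\[
v^\eta(s+h,y)\ge\E v^\eta(s,y+\gamma W_h),\qquad h>0.
\]
Thus $v^\eta_t\ge\frac12\partial_\gamma^2v^\eta$.

By Tanaka's formula $|W|$ is the sum of a Brownian motion and the local time $\Lambda$, which grows only when $W=0$. In particular, $\E\Lambda_\sigma=1$. It\^o's formula gives
\begin{gather*}
\E v^\eta(t-\sigma,x+\gamma|W_\sigma|)\le v^\eta(t,x)+\langle q^\eta,\gamma\rangle,\\
q^\eta=\E\int_0^\sigma v_x^\eta(t-s,x)\,d\Lambda_s.
\end{gather*}
The vectors $q^\eta$ are bounded and do not depend on $\gamma$. Let $q$ be a limit point of $q^\eta$ as $\eta\to0$. By (c), $v^\eta(s,y)\to S_s\varphi(y)$ uniformly, and so
\[
\E\big[S_{t-\sigma}\varphi(x+\gamma|W_\sigma|)\big]\le S_t\varphi(x)+\langle q,\gamma\rangle.
\]
Apply Jensen's inequality to the convex function in (c) and the random point $(\sqrt{t-\sigma},x+\gamma|W_\sigma|)$. In view of \eqref{2.5} this gives \eqref{2.3}.

If $\varphi=g$, then $v^\eta$ is nondecreasing in each space coordinate, and $v^\eta(s,y+c\mathbf 1)=v^\eta(s,y)+c$, where $\mathbf 1=(1,\dots,1)$. Hence $v^\eta_x$, $q^\eta$ and $q$ belong to $\mathcal Q$.

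Averaging \eqref{2.3} over $\pm\gamma$ we get $TS_{t_{k-1}}\varphi\le S_{t_k}\varphi$. Since $\varphi\le S_{t_0}\varphi$, the inequality \eqref{2.4} follows by induction.
\end{proof}

The opposite comparison is the main step. The values of $T^k\varphi$ and $S_t\varphi$ on the span of $\Gamma$ depend only on the restriction of $\varphi$ to this span. For the rest of the section we work in the span and identify it with $\mathbb R^d$ by means of a basis $e_1,\dots,e_d\in\Gamma$ of maximal volume. By Cramer's rule, $\Gamma\subset[-1,1]^d$.

For fixed $\gamma\in\Gamma$ consider the difference operator
\[
Yu(x)=\frac{u(x+\gamma)+u(x-\gamma)}2-u(x).
\]
We first construct a mollifier on which $\partial^2_\gamma$ can be expressed exactly through $Y$.

\begin{lem} \label{lem:2}
There are a smooth probability density $\rho$ on $\mathbb R^d$, with finite first moment and $|\rho_{x_i}|\le\rho$, and a random variable $M\ge0$ with $\E M^2\le Cd^6$, such that
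\begin{equation} \label{2.6}
\varphi\le\varphi*\rho\le\E S_M\varphi,\qquad\varphi\in\mathscr C.
\end{equation}
Moreover, for each $\gamma\in\Gamma$ there is a function $\rho_\gamma$ satisfying
\begin{gather}
\tfrac12\partial_\gamma^2\rho=Y\rho-\tfrac16Y^2\rho+Y^3\rho_\gamma, \label{2.7}\\
\max\{|Y\rho|,\,|\rho_\gamma|,\,|Y\rho_\gamma|,\,|Y^2\rho_\gamma|\}\le\rho/20. \label{2.8}
\end{gather}
\end{lem}

\begin{proof}
Let $s(x)=x^{-1}\sin x=\frac12\int_{-1}^1e^{ixy}\,dy$. Integration by parts shows that
\[
|s^{(j)}(x)|\le\min\{1,2/|x|\}\le3/(1+|x|),\qquad j\ge0.
\]
Put $\omega(x)=(1+|x|)^{-6}$ and $h_0=s^6*\omega$. By the Leibniz rule $|(s^6)^{(j)}|\le3^6\,6^j\omega$. Also $\omega*\omega\le C\omega$ and $\omega\le Ch_0$. It follows that $h_0\le C\omega$ and $|h_0^{(j)}|\le C6^jh_0$ for all $j$. After a dilation and a normalization we obtain an even bounded probability density $h$ with finite fourth moment such that $|h^{(j)}|\le h$ for all $j$.

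For an absolute constant $\kappa\in(0,1)$, chosen below, put
\[
\rho(x)=\prod_{i=1}^d\frac\kappa d\,h\left(\frac{\kappa x_i}d\right).
\]
Since $\gamma\in[-1,1]^d$, the Leibniz rule gives $|\partial_\gamma^j\rho|\le\kappa^j\rho$ for all $j$.

For a power series $B(z)=\sum_jB_jz^j$ with $\|B\|:=\sum_j|B_j|\kappa^j<\infty$ define $B[\rho]=\sum_jB_j\partial_\gamma^j\rho$. Then $|B[\rho]|\le\|B\|\rho$. By Taylor's formula and absolute convergence,
\[
Y(B[\rho])=(\chi B)[\rho],\qquad\text{where }\chi(z)=\cosh z-1.
\]
The function
\[
R(z)=\frac{z^2/2-\chi(z)+\chi(z)^2/6}{\chi(z)^3}
\]
is analytic near the origin, and $R(0)=2/45<1/20$. Choose $\kappa$ so small that $\|R\|\le1/20$ and $\|\chi\|\le1/20$. Since the norm is submultiplicative, $\rho_\gamma=R[\rho]$ satisfies \eqref{2.7} and \eqref{2.8}.

The left inequality in \eqref{2.6} is Jensen's. For the right one, let $\zeta$ have the density $\rho$, and put $M=\frac\pi2\sum_i\zeta_i^2$. Then $\E M^2\le Cd^6$. Condition on $|\zeta_1|,\dots,|\zeta_d|$, and use the controls $e_i$ one after another for the times $\pi\zeta_i^2/2$. This produces a vector $G$ with independent centered normal coordinates such that $\E|G_i|=|\zeta_i|$. The conditional expectation of $G$, given the signs of its coordinates, has the conditional law of $\zeta$. Jensen's inequality now gives $\E\varphi(x+\zeta)\le\E\varphi(x+G)\le\E S_M\varphi(x)$.
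\end{proof}

Next we construct the random number of steps. For a sequence $(\pi_k)_{k\in\mathbb Z}$ write $\delta\pi_k=\pi_k-\pi_{k-1}$.

\begin{lem} \label{lem:3}
There are integer-valued random variables $N_t$, $t\ge0$, with
\begin{equation} \label{2.9}
\begin{gathered}
N_t\ge t/2+1,\qquad\E N_t\le t+C\ln(t+2),\\
\E(N_t-t)^2\le C(t+1),
\end{gathered}
\end{equation}
such that $\pi_k(t)=\Prob(N_t=k)$ and $Q_k(t)=\Prob(N_t>k)$ satisfy
\begin{equation} \label{2.10}
\pi_{k-1}\le2\pi_k,\qquad Q_k'\ge\pi_k+\tfrac16\delta\pi_k+\tfrac1{20}|\delta^2\pi_k|.
\end{equation}
The functions $Q_k$, $Q_k'$ are continuous and decay exponentially as $k\to\infty$, locally uniformly in $t$.
\end{lem}

\begin{proof}
For $\theta\ge384$ let $Z_\theta-11\theta/12$ have the gamma distribution with shape $\alpha=\theta/96\ge4$ and scale $8$. Then $Z_\theta$ has mean $\theta$ and variance $2\theta/3$. Its density $p=p_\theta$ belongs to $C^2(\mathbb R)$ and satisfies $p(s-1)\le e^{1/8}p(s)$. For $x=s-11\theta/12>0$ we have
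\begin{equation} \label{2.11}
\frac{p''(s)}{p(s)}=\frac{(\alpha-1)(\alpha-2)}{x^2}-\frac{\alpha-1}{4x}+\frac1{64}\ge-\frac1{64(\alpha-2)}\ge-\frac3\theta.
\end{equation}

Let $\mu$ be the measure on $[0,\infty)$ with an atom $11/12$ at the origin and with the density
\[
\Pi(y)=\frac1{96}\int_y^\infty\frac{e^{-z/8}}z\,dz,\qquad y>0.
\]
It has mass $1$ and first moment $1/3$. If $\widehat\mu$ is its Laplace transform, then
\[
\E e^{-\lambda Z_\theta}=\exp\left(-\frac{11\theta\lambda}{12}-\frac\theta{96}\ln(1+8\lambda)\right)=e^{-\theta\lambda\widehat\mu(\lambda)}.
\]
Comparing Laplace transforms in $s$, we obtain the forward equation
\begin{equation} \label{2.12}
\partial_\theta\Prob(Z_\theta>s)=(p_\theta*\mu)(s).
\end{equation}

Let $\nu_\pm$ be the two signed measures on $[0,3]$ whose densities on $(0,1)$, $(1,2)$, $(2,3)$ are, respectively,
\[
\tfrac76\pm\tfrac1{20},\qquad-\tfrac16\mp\tfrac1{10},\qquad\pm\tfrac1{20}.
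\]
They also have mass $1$ and first moment $1/3$. We claim that
\begin{equation} \label{2.13}
0\le H_\pm(y):=\int(z-y)^+(\mu-\nu_\pm)(dz)\le C\,\Pi(y),\qquad y>0.
\end{equation}
The integral of $(z-y)^+$ against $\mu$ is at least $(1/3-y/12)^+$. For $y\le1$ the integral against $\nu_\pm$ is at most
\[
\tfrac13-y+\tfrac{73}{120}y^2\le\tfrac13-\tfrac y3.
\]
For $1\le y\le3$ it is at most $\frac1{20}\int_2^3(z-1)\,dz=\frac3{40}<\frac1{12}$, and for $y\ge3$ it vanishes. This proves the left inequality. Next, $\Pi(y+z)\le e^{-z/8}\Pi(y)$, so the integral against $\mu$ is at most $64\,\Pi(y)$. The integral against $\nu_\pm$ is bounded, and $\Pi\ge\Pi(3)>0$ on $(0,3]$. This proves the right inequality.

Expand $z\mapsto p(s-z)$ at $z=0$ by Taylor's formula with integral remainder. The constant and linear terms vanish after integration against $\mu-\nu_\pm$. By \eqref{2.11} and \eqref{2.13}, for an absolute constant $c>0$,
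\begin{equation} \label{2.14}
(p*\mu-p*\nu_\pm)(s)=\int_0^\infty p''(s-y)H_\pm(y)\,dy\ge-\frac c\theta\,(p*\mu)(s).
\end{equation}

Now put $\theta(t)=t+384+c\ln(t+1)$ and $N_t=\lceil Z_{\theta(t)}\rceil$. Then $\theta'\ge1+c/\theta$ and $\pi_k=\int_0^1p(k-y)\,dy$. From \eqref{2.12} and \eqref{2.14} we get
\[
Q_k'=\theta'\,(p*\mu)(k)\ge(p*\nu_\pm)(k)=\pi_k+\tfrac16\delta\pi_k\pm\tfrac1{20}\delta^2\pi_k.
\]
Also $\pi_{k-1}\le e^{1/8}\pi_k$. The bounds \eqref{2.9} follow from $Z_\theta\ge11\theta/12$ and the values of the mean and variance. The last assertion holds because $p$ and $\mu$ have exponential tails.
\end{proof}

\begin{lem} \label{lem:4}
Let $M$ and $N_t$ be independent. Then
\[
S_t\varphi\le\E\,S_MT^{N_t}\varphi,\qquad\varphi\in\mathscr C,\quad t\ge0.
\]
\end{lem}

\begin{proof}
Put $u_k=T^k\varphi$ and $\nabla u_k=u_{k+1}-u_k$. The functions $u_k$ are uniformly Lipschitz, and the functions $\nabla u_k$ are nonnegative and uniformly bounded. Define
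\[
w(t,\cdot)=\sum_{k\ge0}\pi_k(t)\,u_k*\rho=\varphi*\rho+\sum_{k\ge0}Q_k(t)\,(\nabla u_k)*\rho.
\]
By Lemmas \ref{lem:2} and \ref{lem:3}, $w\in C^{1,2}$, its gradient $w_x$ is bounded, and all series below converge absolutely. We show that
\begin{equation} \label{2.15}
w_t\ge\tfrac12\partial_\gamma^2w,\qquad\gamma\in\Gamma.
\end{equation}

Fix $\gamma$. By the definition of $T$, the defect $D_k=\nabla u_k-Yu_k$ is nonnegative. The operators $\nabla$ and $Y$ commute, so
\begin{gather*}
Yu=\nabla u-D,\qquad Y^2u=\nabla^2u-(\nabla+Y)D,\\
Y^3u=\nabla^3u-(\nabla^2+\nabla Y+Y^2)D.
\end{gather*}
The operator $Y$ can be moved from one factor of a convolution to the other. Hence \eqref{2.7} gives
\[
\tfrac12\partial_\gamma^2w=\sum_{k\ge0}\pi_k\left[(Yu_k)*\rho-\tfrac16(Y^2u_k)*\rho+(Y^3u_k)*\rho_\gamma\right].
\]
Substitute the three identities and sum by parts, using $\sum\pi_k\nabla a_k=-\sum(\delta\pi_k)a_k$. There are no boundary terms, since $\pi_k=0$ for $k\le0$. The result is
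\[
\tfrac12\partial_\gamma^2w=\sum_{k\ge0}(\nabla u_k)*A_k-\sum_{k\ge0}D_k*B_k,
\]
where
\begin{align*}
A_k&=\left(\pi_k+\tfrac16\delta\pi_k\right)\rho+(\delta^2\pi_k)\rho_\gamma,\\
B_k&=A_k-\tfrac16\pi_kY\rho-(\delta\pi_k)Y\rho_\gamma+\pi_kY^2\rho_\gamma.
\end{align*}
The first inequality in \eqref{2.10} implies $|\delta\pi_k|\le\pi_k$ and $|\delta^2\pi_k|\le3\pi_k$. By \eqref{2.8},
\[
B_k\ge\left(1-\tfrac16-\tfrac3{20}-\tfrac1{120}-\tfrac1{20}-\tfrac1{20}\right)\pi_k\rho\ge0.
\]
The second inequality in \eqref{2.10} and \eqref{2.8} give $A_k\le Q_k'\rho$. Since $\nabla u_k\ge0$ and $D_k\ge0$, we arrive at \eqref{2.15}.

By \eqref{2.15} and It\^o's formula, $w(t-s,x+\int_0^s\gamma_u\,dW_u)$, $0\le s\le t$, is a supermartingale for every control. As $w(0,\cdot)\ge\varphi*\rho\ge\varphi$, it follows that $S_t\varphi\le w(t,\cdot)$. It remains to apply the right inequality in \eqref{2.6} to each $u_k$.
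\end{proof}

Lemma \ref{lem:4} bounds from below only an average of the discrete values over about $\sqrt n$ horizons. To get a bound for a single horizon, we replace continuous time by discrete time in dyadic portions. The portion that is still continuous supplies the convexity (c).

\begin{proof}[Proof of Theorem \ref{th:2}]
Put $\varphi(x)=\psi(x/\sqrt n)$ and $V(s)=S_s\varphi(0)=\mathscr L(\sqrt{s/n})$. Then $\mathscr L_n(1)=T^n\varphi(0)$ and $\mathscr L(1)=V(n)$. Since $r-1\le(r^2-1)/2$, the assumption \eqref{2.2} yields
\begin{equation} \label{2.16}
V(s)\le V(n)+c_0+\frac{c_1}{2n}(s-n)+\frac{c_2}n\left(\sqrt s-\sqrt n\right)^2,\qquad s\ge0.
\end{equation}
By \eqref{2.4} and \eqref{2.16},
\[
\mathscr L_n(1)\le V(n+l_n)\le\mathscr L(1)+c_0+(c_1+c_2)l_n/n.
\]

For the lower bound put $L=d^3+\ln n$ and
\[
b_k=S_kT^{n-k}\varphi(0),\qquad0\le k\le n.
\]
Thus $b_n=\mathscr L(1)$ and $b_0=\mathscr L_n(1)$. Define $n=k_0>k_1>\dots>k_J=0$ by the rule: $k_{j+1}=\lfloor k_j/2\rfloor$ if $k_j>2L$, and $k_{j+1}=0$ otherwise. Then $J\le C\ln n$.

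Fix $j<J$ and write $k'=k_j$, $k=k_{j+1}$. Let
\[
I=(N_{k'}-k'+k)^+,\qquad\Theta=M+I+l_I,\qquad\xi_j=\sqrt\Theta-\sqrt k.
\]
The function $\beta(r)=S_{r^2}T^{n-k}\varphi(0)$ is convex on $\mathbb R$, and $\beta(\sqrt k)=b_k$. By Lemma \ref{lem:4}, monotonicity and \eqref{2.4},
\begin{equation} \label{2.17}
\begin{split}
b_{k'}&\le\E S_MT^{N_{k'}+n-k'}\varphi(0)\\
&\le\E S_MT^IT^{n-k}\varphi(0)\le\E\beta(\sqrt k+\xi_j).
\end{split}
\end{equation}

Let us check that
\begin{equation} \label{2.18}
\E\Theta\le k+CL\quad\text{for each }j,\qquad\sum_{j<J}\E\xi_j^2\le CL.
\end{equation}
We have $\ln(I+1)\le\ln(n+1)+N_{k'}/(n+1)$, so $\E(M+l_I)^2\le CL^2$. If $k'>2L$, then $k\ge k'/3$, and $I-k=N_{k'}-k'$ by the first bound in \eqref{2.9}. The other two bounds in \eqref{2.9} give $\E\Theta\le k+CL$ and
\[
\E\xi_j^2\le\E(\Theta-k)^2/k\le C(1+L^2/k').
\]
The sum of $1/k'$ over these steps is at most $1/L$. In the last step $k'\le2L$ and $k=0$, so $\E\xi_j^2=\E\Theta\le CL$. Since $J\le CL$, this proves \eqref{2.18}.

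Take $\lambda=1/(J+1)$. By the convexity of $\beta$ and by \eqref{2.4},
\[
\beta(\sqrt k+\xi_j)\le(1-\lambda)b_k+\lambda\beta(\sqrt k+\xi_j/\lambda)\le(1-\lambda)b_k+\lambda V(s),
\]
where $s=(\sqrt k+\xi_j/\lambda)^2+n-k+l_n$. Observe that
\[
s-n\le l_n+\frac{\Theta-k}\lambda+\frac{\xi_j^2}{\lambda^2},\qquad\left(\sqrt s-\sqrt n\right)^2\le l_n+\frac{\xi_j^2}{\lambda^2}.
\]
The first bound follows from $2\sqrt k\,\xi_j\le\Theta-k$. The second is the triangle inequality for the vectors $(\sqrt k+\xi_j/\lambda,\sqrt{n-k},\sqrt{l_n})$ and $(\sqrt k,\sqrt{n-k},0)$. Combining these bounds with \eqref{2.16}--\eqref{2.18}, we obtain
\begin{gather*}
b_{k'}\le(1-\lambda)b_k+\lambda V(n)+\eta_j,\\
\eta_j=\lambda c_0+\frac{c_1+c_2}n\left(CL+\frac{\E\xi_j^2}\lambda\right).
\end{gather*}
Thus the numbers $\Delta_j=V(n)-b_{k_j}$ satisfy $\Delta_0=0$ and $(1-\lambda)\Delta_{j+1}\le\Delta_j+\eta_j$. Since $(1-\lambda)^{-J}\le3$, we conclude from \eqref{2.18} that
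\[
\mathscr L(1)-\mathscr L_n(1)=\Delta_J\le3\sum_{j<J}\eta_j\le3c_0+C(c_1+c_2)\frac{L\ln n}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
The upper bound follows from \eqref{2.1} and \eqref{2.4}. For $\psi=g$ we have $\mathscr L(r)=r\,\mathfrak R^a(\mathcal F)$. So \eqref{2.2} holds with $c_0=c_2=0$ and $c_1=\mathfrak R^a(\mathcal F)$, and Theorem \ref{th:2} gives the lower bound.
\end{proof}

\begin{rem}
Only the convexity and positive homogeneity of $g$ were used. Hence Theorem \ref{th:1} remains true if $g$ is replaced by the support function of any nonempty bounded set, for instance by a norm.
\end{rem}

\begin{rem}
For an arbitrary $\psi\in\mathscr C$ the function $\mathscr L$ is convex, nondecreasing and Lipschitz. It therefore has a second order expansion at almost every $r_0>0$. At such a point the function $\psi(r_0\,\cdot)$ satisfies \eqref{2.2} with $c_0=0$, so
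\[
\mathscr L_n(r_0)-\mathscr L(r_0)=O(n^{-1}\ln^2n)\qquad\text{for almost all }r_0>0.
\]
At every $r_0$ the error is $O(n^{-1/2}\ln n)$. To see this, use the Lipschitz property and the inequality $|r-1|\le a+(r-1)^2/a$ with $a=n^{-1/2}\ln n$.
\end{rem}

\section{The minimax regret} \label{sec:3}

Call $\mathcal F$ \emph{symmetric} if for every $\gamma\in\Gamma$ there is $c\in\mathbb R$ such that $c\mathbf 1-\gamma\in\Gamma$. The expert problem has this property.

\begin{thm} \label{th:3}
For every finite class, $\mathcal V_n(\mathcal F)\le\sqrt{1+l_n/n}\;\mathfrak R^a(\mathcal F)$. If $\mathcal F$ is symmetric, then for $n\ge2$
\[
\left|\sqrt n\,\mathcal V_n(\mathcal F)-\sqrt n\,\mathfrak R^a(\mathcal F)\right|\le C\frac{(d^3+\ln n)\ln n}{\sqrt n}\,\mathfrak R^a(\mathcal F).
\]
\end{thm}

\begin{proof}
Put $x_j=-\sum_{s\le j}F(z_s)$. The unnormalized regret equals
\[
\sum_{j=1}^n\langle q_j,F(z_j)\rangle+g(x_n).
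\]
In round $j$ let the learner play the vector $q_j\in\mathcal Q$ given by Lemma \ref{lem:1} for $\varphi=g$, $k=n-j+1$ and $x=x_{j-1}$. By \eqref{2.3} with $\gamma=-F(z_j)$,
\[
\langle q_j,F(z_j)\rangle+S_{t_{n-j}}g(x_j)\le S_{t_{n-j+1}}g(x_{j-1}).
\]
Sum over $j$ and use $g\le S_{t_0}g$. This shows that the regret is at most $S_{t_n}g(0)=\sqrt{n+l_n}\;\mathfrak R^a(\mathcal F)$.

Now let $\mathcal F$ be symmetric. By continuity, the value of the game does not change if the adversary may choose any loss vector in $\Gamma$. Given a sequence $\gamma_1^n$ as in \eqref{1.1}, let the adversary play $\gamma_j$ if $\varepsilon_j=-1$, and $c_j\mathbf 1-\gamma_j\in\Gamma$ if $\varepsilon_j=1$. The constants $c_j$ cancel, and the regret equals
\[
g\left(\sum_{j=1}^n\varepsilon_j\gamma_j\right)-\sum_{j=1}^n\varepsilon_j\langle q_j,\gamma_j\rangle.
\]
The last sum has mean zero for every strategy of the learner. Hence $\mathcal V_n(\mathcal F)\ge\mathfrak R_n(\mathcal F)$, and Theorem \ref{th:1} completes the proof.
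\end{proof}

For example, let $\Gamma=[0,1]^m$. With the leading constants found in \cite{ABG,BEZ}, the minimax regret for $m=3$ and $m=4$ is, respectively,
\[
\sqrt{\frac{8n}{9\pi}}+O\left(\frac{\ln^2n}{\sqrt n}\right)\qquad\text{and}\qquad\sqrt{\frac{\pi n}8}+O\left(\frac{\ln^2n}{\sqrt n}\right).
\]

Gradients of supersolutions of the limiting equation were used as strategies in \cite{Rok17,KKW}. The strategy above is a time average of the gradient of the solution itself. For a symmetric class, its worst-case regret exceeds the exact minimax regret by a quantity tending to zero.

\section{Lower bounds for the error} \label{sec:4}

The power of $n$ is optimal on both sides of Theorem \ref{th:1}. Indeed, let $\mathcal F$ consist of the constants $1$ and $-1$. Then $\sqrt n\,\mathfrak R_n(\mathcal F)=\E|\varepsilon_1+\dots+\varepsilon_n|$. For $n=2k-1$ and for $n=2k$ this equals $2k\binom{2k}k4^{-k}$, and Stirling's formula gives
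\[
\mathfrak R_n(\mathcal F)=\sqrt{\frac2\pi}\left(1-\frac{(-1)^n}{4n}+O(n^{-2})\right).
\]

We turn to the dependence on the class. For sums of i.i.d.\ vectors with bounded coordinates, the normal approximation of the maximum is accurate once $n$ is much larger than a fixed power of $\ln m$: see \cite{Cha,CCK}. In the sequential case this is false.

\begin{thm} \label{th:4}
For infinitely many $m$ there is a class $\mathcal F$ of $m$ functions with values in $[-1,1]$ such that $\mathfrak R^a(\mathcal F)\ge0.1\sqrt{\ln m}$ and
\[
\mathfrak R_n(\mathcal F)\le0.9\,\mathfrak R^a(\mathcal F)\qquad\text{for all }n\le m^{1/10000}.
\]
\end{thm}

\begin{proof}
The set $\Gamma$ will contain small vectors, which move all coordinates, and large vectors, which move only the coordinates from an admissible list. In continuous time the small vectors produce a uniformly distributed list of leaders, which is admissible with high probability. In $n$ steps they produce so few lists that all of these can be excluded.

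Let $N$ be a large power of two, and put $k=N^{100}$, $m=k^{100}$, $u=\sqrt{2\ln k}$. All asymptotic statements refer to $N\to\infty$. Let $\Gamma_1$ consist of the rows of an $m\times m$ Hadamard matrix, divided by $10$.

Let $\mathscr B$ be the family of all sets of cardinality at most $m/k$ of the form $\{i:x_i>u\sqrt n/5\}$, where $1\le n\le N$ and $x$ is a sum of at most $N$ elements of $\Gamma_1\cup(-\Gamma_1)$. Then $|\mathscr B|\le N(2m+1)^N$. Call a $k$-element set $A\subset\{1,\dots,m\}$ \emph{admissible} if $|A\cap B|<N^2$ for all $B\in\mathscr B$. If $A$ is uniformly distributed and $B\in\mathscr B$, then
\[
\Prob(|A\cap B|\ge j)\le\binom kjk^{-j}\le\frac1{j!}.
\]
Since $|\mathscr B|/(N^2)!\to0$, such a set $A$ is admissible with probability $1-o(1)$.

Let $\Gamma_2$ consist of the vectors that have entries $\pm1$ on some admissible set and vanish outside it. Put $\mathcal Z=\Gamma=\Gamma_1\cup\Gamma_2$, and let $f_i$ be the $i$-th coordinate function.

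To estimate $\mathfrak R^a(\mathcal F)=S_1g(0)$, first use each element of $\Gamma_1$ for the time $1/(2m)$. At time $1/2$ the coordinates of the state are independent $N(0,1/200)$ variables. The set $A$ of the $k$ largest coordinates is uniformly distributed. In probability, the smallest of these $k$ coordinates is
\[
(1+o(1))\sqrt{2\ln(m/k)/200}=(\sqrt{0.495}+o(1))\,u.
\]
If $A$ is admissible, use next each row of a $k\times k$ Hadamard matrix, placed on $A$, for the time $1/(2k)$. Otherwise use any control. In the first case independent $N(0,1/2)$ variables are added on $A$, and their maximum is $(\sqrt{0.5}+o(1))u$ in probability. So the largest terminal coordinate exceeds $1.41u$ with probability $1-o(1)$. Its negative part has mean at most $1$, since the first coordinate has second moment at most $1$. Therefore, for large $N$,
\[
\mathfrak R^a(\mathcal F)\ge1.4\,u\ge0.1\sqrt{\ln m}.
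\]

Now fix $n\le N$ and a sequence $\gamma_1^n$. Put
\[
Z_t=\frac1{\sqrt n}\sum_{s\le t}\varepsilon_s\gamma_s,\qquad X_t=\frac1{\sqrt n}\sum_{s\le t}\varepsilon_s\gamma_sI_{\{\gamma_s\in\Gamma_1\}}.
\]
Let $A_t$ be the support of $\gamma_t$ if $\gamma_t\in\Gamma_2$, and the empty set otherwise. Let $B_t=\{i:X^i_{t-1}>u/5\}$. Both sets are determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$. By the maximal Azuma inequality, for $y>0$,
\begin{gather*}
\Prob\big(\max_tX_t^i>y\big)\le e^{-50y^2},\\
\Prob\big(Z_n^i-Z_{t-1}^i>y\mid\varepsilon_1,\dots,\varepsilon_{t-1}\big)\le e^{-y^2/2}.
\end{gather*}
Consider the following events:
\begin{itemize}
\item[(i)] $X_t^i\le1.01u$ for all $t$ and $i$;
\item[(ii)] $|B_t|\le m/k$, and hence $B_t\in\mathscr B$, for all $t$;
\item[(iii)] $Z_n^i-Z_{t-1}^i\le1.01u$ whenever $i\in A_t$;
\item[(iv)] $Z_n^i-Z_{t-1}^i\le u/5$ whenever $B_t\in\mathscr B$ and $i\in A_t\cap B_t$.
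\end{itemize}
They fail with probabilities at most $mk^{-102}$, $k^{-3}$, $Nk\cdot k^{-1.02}$ and $N^3k^{-0.04}$, respectively. For (ii) this is Markov's inequality applied to $|\bigcup_tB_t|$, and the other three are union bounds. All four bounds tend to zero.

Suppose that (i)--(iv) hold. If $i$ belongs to no $A_t$, then $Z_n^i=X_n^i\le1.01u$. Otherwise, take the first $t$ with $i\in A_t$, so that $Z_{t-1}^i=X_{t-1}^i$. If $i\notin B_t$, then $Z_n^i\le u/5+1.01u$ by (iii). If $i\in B_t$, then $Z_n^i\le1.01u+u/5$ by (i), (ii) and (iv). Thus $g(Z_n)\le1.21u$ with probability $1-o(1)$, uniformly in $n$ and $\gamma_1^n$.

The Azuma inequality also gives $\E g(Z_n)^2\le C\ln m\le Cu^2$. By the Cauchy--Schwarz inequality, for large $N$,
\[
\mathfrak R_n(\mathcal F)\le(1.21+o(1))\,u\le0.9\,\mathfrak R^a(\mathcal F).\qedhere
\]
\end{proof}

By Theorems \ref{th:1} and \ref{th:4}, the horizon from which $\mathfrak R^a(\mathcal F)$ approximates $\mathfrak R_n(\mathcal F)$ with a small relative error, for all classes of $m$ functions, lies between two fixed powers of $m$. We have not determined the exact power. It also remains open whether, for a fixed class, the logarithmic factors in \eqref{1.3} can be removed.

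\end{document}
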